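# Online Coordinate Descent on a Sliding Window: Where the Recursive Lasso Loses Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The time-weighted Lasso can track a sparse vector of dimension $P$ from a window of $M<P$ samples, and online coordinate descent (OCD) approximates it by updating one coordinate per sample. This paper determines how short the window can be before OCD fails. For white Gaussian regressors and large $P$, the critical value of $M/P$ is $e(e+1)/(3e^2-2e+1)\approx0.570$. Above this ratio the mean-square error stays bounded. Below it the iterates diverge exponentially with probability one, for every signal and every bounded $\ell_1$ penalty, although the estimator they are meant to compute remains stable. The growth rate is the root of an explicit scalar equation. The threshold is also found for an under-relaxed update, which restores stability at no extra cost. No independence between the iterate and the window is assumed.**

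***Index Terms*—Adaptive filtering, coordinate descent, Lasso, phase transition, sliding window, stability.**

## I. Introduction

An adaptive filter with a shorter memory can follow faster changes. Least squares needs at least as many samples as unknowns, but sparsity removes this restriction. Angelosante, Bazerque, and Giannakis [1] exploit this in their time-weighted Lasso (TWL), and report that a window of half the dimension tracks better than a full-length one. For real-time use they propose online coordinate descent (OCD), which minimizes the current cost over one coordinate whenever a sample arrives.

OCD is proved consistent in [1] for the infinite window, and a parallel version is treated in [2]. Both arguments rely on convergence of the sample covariance. With a finite window the covariance never settles, so each step descends on a different cost. The same holds for other inexact recursive solvers with finite memory, such as Euclidean direction search [3] and coordinate descent implementations of recursive least squares [4]. Partial-update least mean squares is known to diverge for certain nonstationary inputs [5]. Whether OCD is compatible with short windows appears not to have been asked, even for white input.

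This paper answers that question sharply. With $M$ the window length and $P$ the dimension, the stability boundary for large $P$ lies at

$$\frac MP=\frac{e(e+1)}{3e^2-2e+1}=0.5700\ldots$$

Every other positive ratio is classified, and the rate of divergence is identified.

The analysis corrects each residual for its own influence on the iterate. This idea is borrowed from approximate message passing [6] and dynamical mean-field theory [7], [8], which describe a fixed data set over a bounded horizon. Here the data are continually replaced, and the approximation is made uniform over states that depend on earlier data. This yields almost-sure statements over infinite time in a fixed large dimension.

Section II sets up the problem, and Section III states the results. Section IV derives them from a growth estimate for the noise-free recursion. Section V concludes, and the appendices prove the estimate.

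*Notation.* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The $p$th entry of $x$ is $x(p)$, the $p$th unit vector is $\mathbf e_p$, and $\mathbf 1$ is the all-ones vector. Also $[t]_+:=\max(t,0)$, $a\wedge b:=\min(a,b)$, and $*$ is convolution on $(0,\infty)$. Constants $C$ may change from line to line and do not depend on $P$.

## II. Preliminaries and Problem Statement

The observations are

$$y_n=h_n^Tx_o+v_n,\qquad n\in\mathbb Z,\tag{1}$$

where $h_n\sim\mathcal N(0,I_P)$ and $v_n\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. The vectors $h_n$ are called *rows*. Let $\mathcal F_N$ be generated by the rows and noise up to time $N$, and let $W_N:=(N-M,N]$. The TWL minimizes

$$\tfrac12\sum_{n\in W_N}(y_n-h_n^Tx)^2+\lambda_N\|x\|_1.\tag{2}$$

Comparison with $x=x_o$ bounds the $\ell_1$-norm of any minimizer by $\|x_o\|_1+\sum_{n\in W_N}v_n^2/(2\lambda_N)$. With a constant positive penalty, the exact TWL is therefore stable for every $M$.

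Let $p_N\in\{1,\dots,P\}$ be congruent to $N$ modulo $P$, and set

$$a_{n,N}:=h_n(p_N),\qquad R_N:=\sum_{n\in W_N}h_nh_n^T,\qquad D_N:=R_N(p_N,p_N).$$

Starting from a deterministic $\hat x_0$, the algorithm changes only entry $p_N$ at time $N$:

$$\begin{aligned}\hat x_N(p_N)&=\operatorname{sgn}(u_N)\big[|u_N|-\omega\lambda_N/D_N\big]_+,\\ u_N&=\hat x_{N-1}(p_N)+\frac{\omega}{D_N}\sum_{n\in W_N}a_{n,N}(y_n-h_n^T\hat x_{N-1}).\end{aligned}\tag{3}$$

For $\omega=1$ this is [1, Algorithm 1] with the finite window. Values $\omega\in(0,1)$ give under-relaxed versions. The penalty $\lambda_N$ may be any $\mathcal F_N$-measurable number in a fixed interval $[0,\lambda]$, so the norm-weighted variant of [1] is included.

The error $\tilde x_N:=\hat x_N-x_o$ solves

$$x_N=x_{N-1}+\delta_N\mathbf e_{p_N},\qquad D_N\delta_N=\omega\big[f_N-(R_Nx_{N-1})(p_N)\big],\tag{4}$$

with forcing $f_N=\sum_{n\in W_N}a_{n,N}v_n+f_N'$ and $|f'_N|\le\lambda$. An adapted solution of (4) with any adapted forcing is a *trajectory*. It is *free* if $f=0$.

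Write $z_N:=x_N(p_N)$. For the $P$ instants $m$ up to the starting time, let $z_m$ be entry $p_m$ of the initial state. Then $\delta_N=z_N-z_{N-P}$ and $\|x_N\|^2=\sum_{m\in(N-P,N]}z_m^2$.

Throughout, $M=M(P)$ and $M/P\to c\in(0,\infty)$. The problem is to find the behavior of $\tilde x_N$ as $N\to\infty$, for each sufficiently large $P$.

The following facts about a standard Gaussian vector $w$ will be used [9], [10].

- **(g1)** An $L$-Lipschitz function of $w$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. A standard Gaussian $m\times n$ matrix has expected norm at most $\sqrt m+\sqrt n$.
- **(g2)** Hanson–Wright: $\Pr(|w^TBw-\operatorname{tr}B|>t)\le2\exp[-\min(t^2/\|B\|_F^2,\,t/\|B\|)/C]$.
- **(g3)** Anderson: $\Pr(\|b+Bw\|\le t)\le\Pr(\|Bw\|\le t)$ for fixed $b$ and $B$.
- **(g4)** Integration by parts: $\mathrm E[w^TV(w)]=\mathrm E[\operatorname{div}V(w)]$ for compactly supported Lipschitz $V$.

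## III. The Critical Window Length

### A. (In)Stability of OCD

Put $\alpha:=e^{-\omega}$, $\theta:=\omega/c$, $\nu:=\sigma+\lambda/\sqrt M$, and

$$c_*(\omega):=\frac{\omega(1+\alpha)}{4-2\omega+(1-\alpha)^2}<1.\tag{5}$$

For $c\le1$, let $\pi(t):=e^{-\theta t}$ and

$$\psi_1(b):=\theta^2\!\int_0^c\pi(a\wedge b)^2da,\qquad \psi_2(b):=\theta^2\!\int_0^c\big[\pi(a)-(1-\alpha)\pi(a\wedge b)\big]^2da.$$

Define $\gamma$ as the root of

$$\Phi(\gamma):=\int_0^1e^{-2\gamma b}\Big[\psi_1(b)+\frac{\psi_2(b)}{e^{2\gamma}-\alpha^2}\Big]db=1,\qquad\gamma>-\omega.\tag{6}$$

The root exists and is unique, because $\Phi$ decreases strictly from $\infty$ to $0$. Integrating over $b$ first gives

$$\Phi(0)=\frac{\theta^2}{1-\alpha^2}\int_0^c\Big[\pi(a)^2+\frac{1-\alpha}{\theta}(1-\pi(a))^2\Big]da=1+\frac\omega2\Big(\frac1c-\frac1{c_*(\omega)}\Big).\tag{7}$$

Thus $\gamma$ has the sign of $c_*(\omega)-c$.

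**Proposition 1.** *Let $M/P\to c$ and $\omega\in(0,1]$, with $\omega=1$ if $c>1$.*

*(i) If $c<c_*(\omega)$, then $\gamma>0$. For every $\eta>0$ and all large $P$, with probability one,*

$$\gamma-\eta\le\liminf_{N\to\infty}\frac PN\log\|\tilde x_N\|\le\limsup_{N\to\infty}\frac PN\log\|\tilde x_N\|\le\gamma+\eta.$$

*(ii) If $c>c_*(\omega)$, then $\limsup_{N\to\infty}\mathrm E\|\tilde x_N\|^2\le C\nu^2$ for all large $P$.*

*(iii) In case (i), for all $\eta,\epsilon>0$ there are constants $T,C$ such that, for all large $P$ and each $N\ge TP$, with probability at least $1-\epsilon$,*

$$\|\tilde x_{N+jTP}\|\ge e^{(\gamma-\eta)jT}\big(\|\tilde x_N\|/C-C\nu\big)\quad\text{for all }j\ge0.$$

*Neither the constants nor the required size of $P$ depend on $x_o$, $\hat x_0$, $\sigma$, or $\lambda$.*

For the algorithm of [1], the boundary is thus $c_*(1)=e(e+1)/(3e^2-2e+1)$. Below it, soft thresholding may postpone divergence but cannot prevent it. By (iii), an error larger than a constant multiple of $\nu$ is likely to start growing at once. For the usual choice $\lambda=\sigma\sqrt{2M\log P}$, that level is of order $\sigma\sqrt{\log P}$.

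**Remark 1.** The customary independence assumption predicts the wrong boundary. If $R_N$ were independent of $x_{N-1}$, a free trajectory with $\omega=1$ would satisfy $\mathrm Ez_N^2=(M-2)^{-1}\sum_{k=1}^{P-1}\mathrm Ez_{N-k}^2$, whose critical ratio is $1$. In fact, the samples in the window have already been partly fitted. For $c\le1$, an update therefore keeps a fraction $1/e$ of the coordinate's previous error, and it also picks up less error from the other coordinates.

### B. Stabilization by Under-Relaxation

**Corollary 1.** *For $c\le1$, the conclusion of Proposition 1(ii) holds for every $\omega\in(0,1]$ with $\omega<c/c_*(1)$. In particular, $\omega=\min(1,1.75c)$ is stable.*

*Proof.* Write $\bar c:=c_*(1)>1/2$. The function $\bar c\,[4-2\omega+(1-\alpha)^2]-1-\alpha$ vanishes at $\omega=1$. Its derivative in $\omega$ is $(1+2\bar c)\alpha-2\bar c(1+\alpha^2)<0$. Hence it is nonnegative on $(0,1]$, which means $c_*(\omega)\le\omega\bar c$. ∎

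### C. Numerical Examples

Formula (5) gives the following values.

| $\omega$ | 1 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|
| $c_*(\omega)$ | 0.570 | 0.397 | 0.255 | 0.125 |

The best-performing window in [1, Fig. 4], where (2) is solved exactly, has $M/P=1/2$. In large dimension OCD diverges at that ratio, whereas (3) with $\omega\le0.87$ is stable.

## IV. From Free Trajectories to the Lasso Iterates

### A. Growth of Free Trajectories

Call a nonnegative random variable *tame given $\mathcal F$* if each of its conditional moments given $\mathcal F$ is bounded by a constant for all large $P$, uniformly over the trajectories considered. Sums and products of boundedly many tame variables are tame. The next two results are proved in Appendices A and B. By stationarity, they hold with any time origin.

**Lemma 1.** *Fix an integer $T\geq1$.*

*(a) A trajectory started at time $0$ obeys $\max_{N\le TP}\|x_N\|\le Z(\|x_0\|+\|f\|/M)$, where $f=(f_1,\dots,f_{TP})$ and $Z$ is tame given $\mathcal F_{-M}$.*

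*(b) A free trajectory started at time $-M$ obeys $\|x_0\|\le Z\min_{0\le N\le TP}\|x_N\|$, where $Z$ is tame given $\mathcal F_{-2M}$.*

**Proposition 2.** *For a free trajectory started at time $-M$, let $\Lambda:=\|x_{TP}\|/\|x_0\|$, with $\Lambda:=e^{\gamma T}$ if $x_0=0$. If $c\le1$, then for every real $q$ there is $C_q$ such that, for each integer $T\ge T_0:=2\lceil c\rceil+4$ and all large $P$,*

$$\mathrm E[\Lambda^q\mid\mathcal F_{-2M}]\le C_qe^{q\gamma T}.\tag{8}$$

*If $c>1$ and $\omega=1$, the same holds for $q>0$ with some $\gamma=\gamma(c)<0$.*

### B. Proof of Proposition 1

Assume without loss of generality that $\eta<|\gamma|$. Let $n_k:=kTP$ and $X_k:=\|\tilde x_{n_k}\|/\nu$. For $k\ge1$, compare $\tilde x$ with the free trajectory that agrees with it at time $n_k-M$. Let $\Lambda_k$ be the growth factor of that trajectory from $n_k$ to $n_{k+1}$.

Every $L^q$-norm of $f_N$ is $O(\nu\sqrt M)$. Applying Lemma 1(a) to the difference of the two trajectories therefore gives

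$$|X_{k+1}-\Lambda_kX_k|\le Z_k,\qquad Z_k\text{ tame given }\mathcal F_{n_{k-1}}.\tag{9}$$

Let $\Pi_{k,j}:=\Lambda_k\cdots\Lambda_{j-1}$. Each $\Lambda_i$ is $\mathcal F_{n_{i+1}}$-measurable and satisfies (8) given $\mathcal F_{n_{i-1}}$. Separate the even and odd factors by Cauchy–Schwarz, and condition successively. Since $C_{\pm16}$ does not depend on $T$, a sufficiently large fixed $T$ gives

$$\mathrm E[\Pi_{k,j}^{\pm8}\mid\mathcal F_{n_{k-1}}]\le e^{8(\pm\gamma+\eta/2)T(j-k)}.\tag{10}$$

Only the upper sign is asserted when $c>1$.

*Upper bounds.* By (9), $X_j\le\Pi_{1,j}X_1+\sum_{k=1}^{j-1}\Pi_{k+1,j}Z_k$. If $\gamma<0$, Hölder's inequality and (10) give $\limsup_j\mathrm EX_j^4\le C$. Lemma 1(a) covers intermediate times, which proves (ii). If $\gamma>0$, the same estimate and the Borel–Cantelli lemma give $\limsup_j(Tj)^{-1}\log X_j\le\gamma+\eta$.

*Lower bound.* Let $\gamma>0$. By (9),

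$$X_j\ge\Pi_{k,j}(X_k-Y_k),\qquad Y_k:=\sum_{i\ge k}Z_i/\Pi_{k,i+1}.\tag{11}$$

By (10), $\mathrm E[Y_k\mid\mathcal F_{n_{k-1}}]\le C_1$ for a constant $C_1$. Also, $\Pi_{k,j}\ge e^{(\gamma-\eta)T(j-k)}/t$ for all $j\geq k$, except with probability $O(t^{-4})$. This proves (iii), because the grid $n_k$ can be shifted. It also shows that, up to a null set, each event $\{X_k>Y_k\}$ lies in

$$\mathcal E:=\{\liminf_j(Tj)^{-1}\log X_j\ge\gamma-\eta\}.$$

*Escape.* Let $N=n_k$. By superposition in (4),

$$\tilde x_{n_{k+1}}=b+v_Nb'+b''.$$

Here $b$ does not depend on $v_N$, the vector $b'$ is the linear response to $v_N$, and $b''$ is the response to $f'_N,\dots,f'_{n_{k+1}}$. Both $b'$ and a finite bound $Z'\ge\|b''\|$ are functions of the rows in $(N-M,n_{k+1}]$. Their joint law does not depend on $k$.

The vector $b'$ is a rational function of the rows, and it is not identically zero. To see this, take $h_N=t\mathbf e_{p_N}$ and all other rows equal to $\mathbf 1$. To first order in $t>0$, (4) reads $\delta_l=\omega(f_l/D_l-\mathbf 1^Tx_{l-1})$, with nonnegative forcing that acts only on entry $p_N$. Then $\mathbf 1^Tx_l\ge0$, with strict inequality at $l=N$. So entry $p_{N+1}$ becomes negative and never increases. Hence $b'\ne0$ almost surely.

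Choose $u$ with $\Pr(u\|b'\|-Z'>6C_1\nu)\ge2/3$. At least one sign of $v_N$ gives $\|b+v_Nb'\|\ge|v_N|\|b'\|$. Given $\mathcal F_{n_{k-1}}$ and $\{|v_N|>u\}$, the event $X_{k+1}>6C_1$ therefore has probability at least $1/3$. The event $Y_{k+1}\ge6C_1$ has conditional probability at most $1/6$, because $v_N$ is $\mathcal F_{n_k}$-measurable. Consequently,

$$\Pr(\mathcal E\mid\mathcal F_{n_{k-1}})\ge\Pr(|v_0|>u)/6>0\quad\text{for all }k.$$

Lévy's zero–one law gives $\Pr(\mathcal E)=1$.

Finally, apply Lemma 1(a) from $n_k$ to an intermediate time $N$, and from $N$ to $n_{k+1}$. The tame factors are $e^{o(N)}$ almost surely, so both rate bounds extend to all $N$. ∎

## V. Concluding Summary

Under white Gaussian input and in large dimension, OCD on a sliding window is stable above the ratio $M/P=e(e+1)/(3e^2-2e+1)$ and diverges almost surely below it. The failure belongs to the online solver, and no bounded $\ell_1$ penalty removes it. Under-relaxation in proportion to $M/P$ does.

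The results are asymptotic in $P$ and leave the critical ratio itself undecided. They do not cover exponential windows, shift-structured regressors, or the selective and full-cycle solvers of [1].

## Appendix A: Proof of Lemma 1

### A. Matrix Bounds

Let $I=(N_0,N_0+k]$ with $k\le P$. Let $H_I$ have the rows $h_n^T$, $n\in\bigcup_{N\in I}W_N$. For these $n$ and for $m,N\in I$, define

$$A_I(n,N):=a_{n,N}1\{n\in W_N\},\qquad L_I(N,m):=R_N(p_N,p_m)1\{m<N\}.$$

Then

$$\big((R_Nx_{N-1})(p_N)\big)_{N\in I}=A_I^TH_Ix_{N_0}+L_I\delta_I.\tag{12}$$

By Jensen's inequality, zeroing entries of a Gaussian matrix does not increase its expected norm. For unit vectors $u,u'$, the quantity $u^TL_Iu'$ is a Gaussian quadratic form. Its matrix is block diagonal in $n$, with zero diagonal, Frobenius norm at most $\sqrt M$, and norm at most $1$. So (g1), (g2), and two $1/4$-nets give

$$\begin{aligned}\Pr\big(\max(\|H_I\|,\|A_I\|)>C\sqrt P+t\big)&\le4e^{-t^2/2},\\ \Pr(\|L_I\|>t)&\le2\cdot81^ke^{-\min(t^2/M,\,t)/C}.\end{aligned}\tag{13}$$

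### B. Upper Bound

It suffices to treat $T=1$. Let $Q_N:=x_N^TR_Nx_N$, and write $h_N^Tx_{N-1}=w_N\|x_{N-1}\|$, where the $w_N$ are independent standard Gaussians. From (4),

$$Q_N\le Q_{N-1}+w_N^2\|x_{N-1}\|^2-(2/\omega-1)D_N\delta_N^2+2\delta_Nf_N.$$

The last two terms sum to at most $-D_N\delta_N^2/2+2f_N^2/D_N$. Put

$$V_N:=Q_N+\frac M4\Big(\|x_0\|^2+\sum_{l=1}^N\delta_l^2\Big),\qquad m_N:=\max\Big(1,\frac M{2D_N}\Big).$$

Then $\|x_N\|^2\le8V_N/M$ for $N\le P$, and

$$V_N\le m_N^2\big[(1+8w_N^2/M)V_{N-1}+4f_N^2/M\big].$$

The variables $D_1,\dots,D_P$ are independent $\chi^2_M$, and $\mathrm Em_N^q\le1+C_qe^{-M/C}$ for large $M$. Hence $\prod_{N\le P}m_N$ and $\prod_{N\le P}(1+8w_N^2/M)$ are tame. Since $V_0\le(\|R_0\|+M)\|x_0\|^2$, part (a) follows.

### C. Lower Bound

Let $k:=\lfloor(M\wedge P)/2\rfloor$ and $I:=(-k,0]$. Let $x'$ be the part of $x_{-k}$ on the coordinates not updated during $I$. Then $\|x_0\|^2=\|x'\|^2+\|z_I\|^2$. If $x'\ne0$, put $w_n:=h_n^Tx'/\|x'\|$ for $n\in I$. By (12),

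$$\big(\operatorname{diag}(D_N)/\omega+L_I\big)z_I=b-\|x'\|Bw,\qquad B(N,n):=a_{n,N}1\{n\le N\}.$$

Here $b$ and $B$ are determined by $\mathcal F_{-k}$ and $(a_{n,N})_{n,N\in I}$. Given these, $w$ is standard Gaussian.

Given $w$, the entries of $Bw$ are independent Gaussians with variances $\sum_{n\le N}w_n^2$. So $\|Bw\|^2$ dominates a product of two independent $\chi^2_{\lfloor k/2\rfloor}$ variables. By (g3), the ratio $M\|x'\|/\|b-\|x'\|Bw\|$ is tame. Together with (13), this gives $\|x_0\|\le Z\|z_I\|$.

The entries $z_I$ remain in $x_N$ for $0\le N\le k$. Repeating the argument a bounded number of times proves (b). ∎

## Appendix B: Proof of Proposition 2

The proof has six stages. The first replaces $D_N$ by $M$ and establishes concentration, and the second derives correlation equations. The third solves them for $c\le1$. The fourth and fifth prove decay for $c>1$, and the last returns to (4).

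Times run up to $(T+1)P$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$ and may depend on $T$. Constants $C$ do not depend on $T$.

### A. Idealized Recursion

With $\mu:=\omega/M$ and inputs $\kappa_N$, consider

$$\delta_N=-\mu\sum_{n\in W_N}a_{n,N}\rho_n(N)+\kappa_N,\qquad\rho_n(N):=h_n^Tx_{N-1}.\tag{14}$$

Let $\mathfrak m$ be the largest of $\|H_I\|/(C_0\sqrt P)$ and $\|A_I\|/(C_0\sqrt P)$ over $|I|\le P$, and of $4\|L_I\|/M$ over $|I|\le P/C_0$. For a large constant $C_0$, (13) and (g2) show that

$$\mathcal G:=\{\mathfrak m\le1,\ \max_N|D_N/M-1|\le P^{-1/4}\}$$

fails with probability $O(e^{-\sqrt P/C})$. Call the rows in $(-M,0]$ *typical* if, given them, $\mathcal G$ fails with probability at most $e^{-P^{1/3}}$. By Markov's inequality, they are typical with probability $1-o(1)$.

Fix typical rows and an arbitrary unit vector $x_0$, which may depend on them. All estimates below are uniform in these choices.

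Until Stage F, every expectation includes the cutoff $\min(1,[2-\mathfrak m]_+)$. Its gradient is polynomially bounded and vanishes where $\mathfrak m<1$, so it contributes a negligible term to (g4). Events of superpolynomially small probability are likewise discarded.

On $\{\mathfrak m\le2\}$, short intervals satisfy $\|\mu L_I\|\le1/2$. Solving (14) on these intervals through (12) shows that, over any $P$ steps after a time $N_0$,

$$\|\delta\|+\max_N\|x_N\|\le C(\|x_{N_0}\|+\|\kappa\|).\tag{15}$$

Let $\varphi_{N,l}$ be the state $x_{N-1}$ produced from zero by a unit input at time $l$. It vanishes for $N\le l$. In Stages A and B, $x$ denotes either such an *impulse response* or the input-free solution from $x_0$. In Stages C–E it denotes the latter.

By (15), $\|x_N\|$, $\|z\|$, and the norm of the matrix $[\varphi_{N,l}]_l$ are $O(1)$. Let $H$ and $A$ be the analogs of $H_I$ and $A_I$ for the whole horizon. They have norm $O(\sqrt P)$, as does $\rho(N):=Hx_{N-1}$.

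Take two configurations in $\{\mathfrak m\le2\}$ whose rows differ by vectors $E_n$, $n\ge1$, and let $x,x'$ be their solutions. Then $x'-x$ solves (14) for the first configuration, with inputs

$$-\mu\sum_{n\in W_l}\big[E_n(p_l)\rho'_n(l)+a_{n,l}E_n^Tx'_{l-1}\big].$$

By Cauchy–Schwarz, their norm is $O(\mu\sqrt P\|E\|_F+\mu\|A^TE\|_F)=O(\|E\|_F/\sqrt P)$. Hence the scalars

$$x_N(p),\qquad x_N^Tx_{N'},\qquad\mu\sum_{n\in W_N\cap W_l}a_{n,l}h_n^T\varphi_{N,l}\tag{16}$$

are $O(P^{-1/2})$-Lipschitz on $\{\mathfrak m\le2\}$. Extend them to all rows with the same Lipschitz constant and apply (g1). They are then all within $P^{-1/4}$ of their expectations, outside a negligible event.

For $l\ge M$, the law of $\varphi_{l+jP+1,l}(p_l)$ depends neither on $l$ nor on the fixed rows. The constants found below do not depend on the choice of a subsequence of dimensions. We may therefore assume that its median converges to some $g_j$ for every $j$, where $g_0=1$. With $G(t):=g_j$ on $(j,j+1]$,

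$$\varphi_{N,l}(p_l)=G\big((N-l)/P\big)+o(1),\qquad M\le l<N.\tag{17}$$

### B. Correlation Equations

Let $K$ solve the Volterra equation $K+\theta\,G*K=\theta G$. It is piecewise Lipschitz, and $K(t)=\theta e^{-\theta t}$ on $(0,1]$. Define

$$\alpha_i:=(1-\omega)1\{i=1\}+\omega\int_{i-1}^i[1-t/c]_+K(t)\,dt,\qquad\xi_N:=z_N-\sum_{i\ge1}\alpha_iz_{N-iP},$$

$$\bar x_{n,N}:=x_{N-1}-\frac1P\sum_{l=n}^{N-1}K\Big(\frac{N-l}P\Big)x_{l-1},\qquad B(N,m):=\mu^2\!\!\sum_{n\in W_N\cap W_m}\!\!\mathrm E[\bar x_{n,N}^T\bar x_{n,m}].$$

**Lemma 2.** *For $j\ge1$, $g_j=\sum_{i=1}^j\alpha_ig_{j-i}$. For the input-free solution and $i\in\{0,1\}$,*

$$\sum_{N>2M}\Big|\mathrm E[\xi_Nz_{N-iP}]-\sum_{j\ge0}g_jB\big(N,N-(i+j)P\big)\Big|=o(1).\tag{18}$$

*Proof.* Let $\partial_u$ be the derivative with respect to row $n\ge1$ in a direction $u$ that is held fixed. With sums over those $l$ for which $n\in W_l$,

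$$\partial_ux_{N-1}=-\mu\sum_l\varphi_{N,l}\big[u(p_l)\rho_n(l)+a_{n,l}u^Tx_{l-1}\big],\tag{19}$$

$$\partial_u\rho_n(N)=u^Tx_{N-1}-\mu\sum_l(a_{n,l}h_n^T\varphi_{N,l})u^Tx_{l-1}-\mu\sum_l(h_n^T\varphi_{N,l})u(p_l)\rho_n(l).\tag{20}$$

*Integration over a row.* Write $b_n\approx b_n'$ if $P^{-1}\sum_n|b_n-b'_n|=o(1)$ uniformly in the time indices. The sum is over those $n\ge M$ that lie in the windows of the times involved.

Let $F_n$ be polynomials in the rows with $\sum_nF_n^2=O(P)$ on $\{\mathfrak m\le2\}$. By (g4) and (19),

$$\mathrm E[F_n\rho_n(N)]\approx\mathrm E[\partial_{x_{N-1}}F_n]-\mu\sum_{l=n}^{N-1}\mathrm E\Big[F_n\big(\varphi_{N,l}(p_l)\rho_n(l)+a_{n,l}\varphi_{N,l}^Tx_{l-1}\big)\Big].$$

As a vector in $n$, the term $\mu\sum_la_{n,l}\varphi_{N,l}^Tx_{l-1}$ is $\mu A$ times a vector with bounded entries. Its norm is $O(1)$, so it can be dropped.

Insert (17), move the remaining sum to the left, and apply to both sides the filter that defines $\bar x$. Since $(I-K*)(I+\theta G*)=I$, the discrete composition is the identity plus a kernel with entries $o(1/P)$. Thus

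$$\mathrm E[F_n\rho_n(N)]\approx\mathrm E[\partial_{\bar x_{n,N}}F_n].\tag{21}$$

First take for $x$ the response to an impulse at $l$, and take $F_n=a_{n,l}$. With $t=(N-l)/P$, (17) and (21) give

$$\mathrm E[a_{n,l}h_n^T\varphi_{N,l}]\approx G(t)-(K*G)(t)=K(t)/\theta.\tag{22}$$

Next take $F_n=\rho_n(N')$, and use (20) at time $N'$ with $u=x_{m-1}$ for any $m$. The squares of the last term sum over $n$ to at most

$$O(\mu^2P)\sum_lu(p_l)^2\|\rho(l)\|^2=O(1),$$

so this term is negligible. In the middle term, $\mu\sum_l|a_{n,l}h_n^T\varphi_{N',l}|=O(1)$. By (16), $u^Tx_{l-1}$ may therefore be replaced by its expectation, after which (22) applies. This gives $\mathrm E[\partial_{x_{m-1}}\rho_n(N')]\approx\mathrm E[x_{m-1}^T\bar x_{n,N'}]$. By (21) and linearity in the direction,

$$\mathrm E[\rho_n(N)\rho_n(N')]\approx\mathrm E[\bar x_{n,N}^T\bar x_{n,N'}].\tag{23}$$

*Integration over a column.* Fix a time $N>2M$ with no input. Let $p=p_N$ and $\zeta_p^2:=\sum_{m:p_m=p}z_m^2$. Sum (20) over $n\in W_N$ with $u=\mathbf e_p$, and multiply by $\mu$.

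The last term becomes $O(1/P)$, because only boundedly many $l$ have $p_l=p$. By (22), the third scalar in (16) equals $\omega[1-t/c]_+K(t)/\theta+o(1)$. Moreover, $x_{l-1}(p)=z_{N-iP}$ when $(i-1)P\le N-l<iP$. Therefore

$$\delta_N+\mu\sum_{n\in W_N}\partial_{\mathbf e_p}\rho_n(N)=\xi_N+o(\zeta_p)+O(1/P).$$

Now apply (g4) to each entry $a_{n,N}$ in (14). For $F=1$ or $F=z_{N-iP}$,

$$\mathrm E\big[F\big(\xi_N+o(\zeta_p)+O(1/P)\big)\big]=-\mu\sum_{n\in W_N}\mathrm E[\rho_n(N)\partial_{\mathbf e_p}F]+o(1/P).\tag{24}$$

Taking $F=1$, an impulse at $l=2M$, and $N=l+jP$ gives the recursion for $g_j$.

Finally take $F=z_{N'}$ with $N'=N-iP$, and insert (19) into (24). The second summand of (19) contributes the expectation of

$$\mu^2\sum_l\varphi_{N'+1,l}(p)\,x_{l-1}(p)\sum_{n\in W_N\cap W_l}a_{n,l}\rho_n(N)=O\big(\mu^2\zeta_p\|A\|\|\rho(N)\|\big)=O(\zeta_p/P).$$

By (17) and (23), the first summand contributes $\sum_jg_jB(N,N'-jP)+o(1/P)$. The errors sum over $N$ to $o(1)$, since $\sum_N\zeta_{p_N}^2=O(1)$ and $\sum_N\zeta_{p_N}=O(\sqrt P)$. ∎

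It is convenient to express $\bar x$ through $z$. Let $a=(N-n)/P$ and $b=k/P$, where $1\le k\le P$. Up to $o(1)$ in each of boundedly many coefficients,

$$\bar x_{n,N}(p_{N-k})=\Big(1-\int_0^{a\wedge b}K\Big)z_{N-k}-\sum_{j\ge1}\Big(\int_{a\wedge(b+j-1)}^{a\wedge(b+j)}K\Big)z_{N-k-jP}.\tag{25}$$

### C. Short Windows

Let $c\le1$. Then $\alpha_1=\alpha$, and $\alpha_i=0$ for $i\ge2$. Windows $P$ steps apart share only $o(P)$ rows. By (18), $\mathrm E[\xi_Nz_{N-P}]=0$ and $\mathrm E\xi_N^2=B(N,N)$, up to errors whose absolute values sum to $o(1)$. Expression (25) becomes

$$\pi(a\wedge b)\,\xi_{N-k}+\big[\pi(a)-(1-\alpha)\pi(a\wedge b)\big]z_{N-k-P}.$$

Put $s_N:=e^{-2\gamma N/P}\mathrm Ez_N^2$ and $\iota_N:=e^{-2\gamma N/P}\mathrm E\xi_N^2$. For $N>N_0:=T_0P$, and with errors of the same kind,

$$s_N=\alpha^2e^{-2\gamma}s_{N-P}+\iota_N,$$

$$\iota_N=\frac1P\sum_{k=1}^Pe^{-2\gamma k/P}\big[\psi_1(k/P)\iota_{N-k}+e^{-2\gamma}\psi_2(k/P)s_{N-k-P}\big].$$

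This system has a conserved quantity. Define $\Psi_j(b):=\int_b^1e^{-2\gamma t}\psi_j(t)dt$ and

$$S(N):=\sum_{k=0}^{P-1}s_{N-k},\qquad U(N):=\sum_{k=0}^{P-1}\big[\Psi_1(k/P)\iota_{N-k}+e^{-2\gamma}\Psi_2(k/P)s_{N-k-P}\big].$$

Summing the two equations over $N\in(N_0,N_1]$ yields, up to $o(1)$,

$$(1-\alpha^2e^{-2\gamma})\sum s_{N-P}=\sum\iota_N+S(N_0)-S(N_1),$$

$$(1-\Psi_1(0))\sum\iota_N=e^{-2\gamma}\Psi_2(0)\sum s_{N-P}+U(N_0)-U(N_1).$$

Let $\beta:=\Psi_2(0)/(e^{2\gamma}-\alpha^2)>0$. Equation (6) says that $\Psi_1(0)+\beta=1$. Eliminating the sums gives

$$U(N_1)+\beta S(N_1)=U(N_0)+\beta S(N_0)+o(1).$$

Now $0\le U(N)\le C[S(N)+S(N-P)]$, and $S(jP)$ is within a constant factor of $e^{-2\gamma j}\mathrm E\|x_{jP}\|^2$. Take $N_1=TP$ for an upper bound. For a lower bound, take $N_1=(T+1)P$ and use $\|x_{(T+1)P}\|\le C\|x_{TP}\|$ from (15). The result is

$$C^{-1}e^{2\gamma T}\,\mathrm E\|x_{T_0P}\|^2-o(1)\le\mathrm E\|x_{TP}\|^2\le Ce^{2\gamma T}+o(1).\tag{26}$$

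### D. Long Windows: Kernel Bounds

Let $c>1$ and $\omega=1$, so that $\theta=1/c<1$ and $\alpha_1=\theta e^{-\theta}$. The quantity

$$\bar\alpha:=\theta e^{-\theta}+(1-\theta)^2/(2e)$$

increases with $\theta$, so it is at most $1/e$.

**Lemma 3.** *On $(1,c]$, $|K|\le\theta/e$. Moreover, $\sum_i|\alpha_i|\le\bar\alpha$ and $\sum_{j\ge0}|g_j|\le e/(e-1)$.*

*Proof.* Suppose the bound on $K$ holds on $(1,j]$ for an integer $1\le j<c$. This is vacuous for $j=1$. Then $\sum_{i\le j}|\alpha_i|\le\bar\alpha$, and

$$|\alpha_i|\le(\theta/e)(1-3\theta/2)\le1/(6e),\qquad2\le i\le j.$$

The recursion in Lemma 2 gives $|g_i|\le1/e$ for $1\le i\le j$, and $\sum_{i\le j}|g_i|\le e/(e-1)$.

For $1<t\le(j+1)\wedge c$, the equation for $K$ reads

$$K(t)/\theta=G_1(t)-\int_1^tG(t-s)K(s)\,ds,$$

where $G_1(i+b)=g_ie^{-\theta b}-g_{i-1}(e^{-\theta b}-e^{-\theta})$ for $b\in(0,1]$. Since $\theta\int_0^{t-1}|G|\le(1-\theta)\wedge\frac12$, it suffices to show that $|G_1|\le\max(\theta,\frac12)/e$.

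For $i=1$, the function $G_1(1+b)$ increases from $-\int_0^\theta se^{-s}ds\ge-\theta/e$ to $\theta e^{-2\theta}\le1/(2e)$. For $2\le i\le j$, necessarily $\theta<1/2$, and

$$|G_1(i+b)|=\big|g_{i-1}G_1(1+b)+(g_i-\alpha_1g_{i-1})e^{-\theta b}\big|\le\frac1{2e^2}+\frac1{6(e-1)}<\frac1{2e}.$$

This completes the induction. The other two bounds follow as above, because $\alpha_i$ involves $K$ only on $(0,c]$. ∎

### E. Long Windows: Decay

Let $N_0=jP$ with $T_0\le j<T$. Unlabeled sums run over $N\in(N_0,TP]$. Let $S_0$, $S'$, and $S$ be the sums of $\mathrm Ez_m^2$ over $m>N_0-T_0P$, up to $N_0$, $(T-1)P$, and $TP$, respectively. The argument compares an upper and a lower bound on $\sum\mathrm E\delta_N^2$.

For (14), $Q_N\le Q_{N-1}+(h_N^Tx_{N-1})^2-(2M-D_N)\delta_N^2$. Sum this inequality and take expectations, using the independence of $h_N$ and $x_{N-1}$. This gives

$$\sum\mathrm E\delta_N^2\le\theta S+CS_0+o(1).\tag{27}$$

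On the other hand, $\delta_N=z_N-z_{N-P}$. The definition of $\xi_N$ and Lemma 3 give

$$\sum\mathrm E\delta_N^2\ge S+(1-2\bar\alpha)S'-2S_0-2\sum\mathrm E[\xi_Nz_{N-P}].\tag{28}$$

To bound the last sum, view the sum of the absolute coefficients in (25) as a function of $b\in(0,1)$. For $a\le1$ it equals $2\pi(a\wedge b)-\pi(a)$, where again $\pi(t)=e^{-\theta t}$. Its squared $L^2$-norm is

$$\pi(a)^2+2(1-\pi(a))^2/\theta\le1,$$

because $\tanh(\theta a/2)\le\theta/2$. By Lemma 3, its $L^2$-norm for any $a\le c$ is at most $w(a):=1+\theta[a-1]_+/e$.

Minkowski's inequality now bounds $\sum\mathrm E\|\bar x_{N-aP,N}\|^2$ by $Pw(a)^2S+o(P)$. For $1\le i\le a$, it bounds $\sum\mathrm E\|\bar x_{N-aP,N-iP}\|^2$ by $Pw(a-i)^2S'+o(P)$. By (18) and Cauchy–Schwarz,

$$\sum\mathrm E[\xi_Nz_{N-P}]\le\Gamma\sqrt{SS'}+o(1),\qquad\Gamma:=\theta^2\sum_{1\le i<c}|g_{i-1}|\int_i^cw(a)w(a-i)\,da.\tag{29}$$

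We claim that

$$\Gamma^2<(1-\theta)(1-2\bar\alpha).\tag{30}$$

Put $u:=[1-2\theta]_+$, so that $w(a-i)\le1+u/e$. Separate the term $i=1$, and use $(1+1/e)\sum_{i\ge1}|g_i|<0.8$ for the rest. Then

$$\Gamma\le\theta(1+u/e)\big[1-\theta+(1-\theta)^2/(2e)+0.8u\big].$$

If $\theta\ge1/2$, this gives $\Gamma^2/(1-\theta)\le1.2\,\theta^2(1-\theta)<0.18$, while $1-2\bar\alpha\ge1-2/e>0.26$.

If $\theta<1/2$, then $1-2\bar\alpha>0.3$ by monotonicity. Substituting $\theta=(1-u)/2$ and using $1\le\sqrt{1+u}\le1+u/2$ gives

$$\frac\Gamma{\sqrt{1-\theta}}\le\tfrac12(1-u)(1+0.4u)(0.85+1.6u)\le\tfrac12(0.85+1.09u-1.3u^2)<0.54.$$

Since $0.54^2<0.3$, (30) holds in both cases.

Combining (27)–(29) yields

$$(1-\theta)S+(1-2\bar\alpha)S'-2\Gamma\sqrt{SS'}\le CS_0+o(1).$$

By (30), the left side is at least $S/C$. Hence the tails $\Theta_j:=\sum_{i=j+1}^T\mathrm E\|x_{iP}\|^2$ obey

$$\Theta_j\le C(\Theta_{j-T_0}-\Theta_j)+o(1).$$

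Taking $j=T_0$ and using (15) gives $\Theta_0\le C+o(1)$. The same inequality then shows that the tails decay geometrically. The upper bound in (26) therefore holds with some $\gamma(c)<0$.

### F. Return to the Exact Recursion

Take a free trajectory of (4) with $x_0\ne0$, condition on $\mathcal F_0$, and normalize $\|x_0\|=1$. It solves (14) with $\kappa_N=(1-D_N/M)\delta_N$. On $\mathcal G$, (15) places it within $O(P^{-1/4})$ of the input-free solution.

Typicality is independent of $\mathcal F_{-2M}$. By (16) and (26), outside an event of conditional probability $o(1)$ given $\mathcal F_{-2M}$,

$$\Lambda^2\le Ce^{2\gamma T},\qquad\text{and for }c\le1,\quad\Lambda^2\ge e^{2\gamma T}/(CZ^2)-o(1).$$

Here $Z$ comes from Lemma 1(b) with horizon $T_0$, so its moment bounds do not depend on $T$. Since $Z$ is bounded in probability, the last $o(1)$ can be absorbed into $C$ outside a further event of probability $o(1)$.

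By Lemma 1, both $\Lambda$ and $1/\Lambda$ are tame. By Cauchy–Schwarz, the exceptional events contribute $o(1)$ to $\mathrm E[\Lambda^q\mid\mathcal F_{-2M}]$. This proves (8). ∎
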